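# Priority Transparency, Seat Counting, and Welfare: A Short Proof of the Artemov–Pan Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artemov and Pan (2026) rank full, coarse, and no disclosure of admission priorities in a two-school continuum market where the popular school's capacity takes one of two values. Their theorem covers an intermediate range of a common learning cost and selects the maximum-information equilibrium. We give a short, self-contained proof of the whole theorem. Counting seats reduces welfare to two numbers: how many students learn, and how many learners find the popular school open. Coarse disclosure and no disclosure are then one policy applied to pools of different sizes, and the theorem's two cost thresholds are two values of one decreasing function. In the same market and cost range, the count also identifies an optimal policy among all private messages about a student's own priority.

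**Keywords:** Matching, school choice, information acquisition, disclosure

## 1 Introduction

An admissions authority that runs a lottery must decide how much to tell applicants about their draws. The decision matters when applicants have to pay to find out which school suits them. A student who expects to have a choice is willing to investigate, and if she then turns down the popular school, her seat passes to someone else. Disclosure thus determines who learns, and learning determines how far down the queue the popular school's seats last.

Artemov and Pan (2026, Appendix A, Theorem 1) study this effect in a continuum market with two schools and two possible capacities. They compare three treatments: *Known* reveals a student's priority, *Unknown* hides it, and *Coarse* reveals only whether the popular school could ever be within reach. They consider costs at which a student learns if she is sure of a seat, but not if her seat requires high capacity. Under maximum-information equilibrium selection, two thresholds divide this range. *Known* is the worst treatment below the first, the second best between the two, and the best above the second.

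Their argument solves for the admission cutoffs in both capacity states under each treatment. For two of the treatments it does so for an arbitrary share of learners. It then integrates payoffs over bands of priorities and compares the results.

This paper replaces those calculations with two observations. First, the popular school always fills, and students shut out of it earn zero on average. Apart from learning costs, welfare therefore varies only with the mass of students who decline a seat. Second, the popular school lasts longest when everyone who reaches it is informed. This one bound settles the equilibrium for every pool of top priorities at least as large as the *Coarse* pool. *Coarse* and *Unknown* are the smallest and largest such pools, so the ranking follows from monotonicity in pool size.

Section 2 contains the model and the complete proof, which invokes no result from the original paper or elsewhere. Section 3, which the proof does not need, applies the same count to other disclosure policies.

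### 1.1 Related Literature

The closest work is Artemov and Pan (2026), whose proof is the only earlier one we know. The model and Theorem 1 are theirs. So are the private value of learning in Lemma 1(i), the equilibrium outcomes of the three treatments, and the reading of each threshold as the smaller of a break-even cost and a cost at which learning stops. We derive all of these again. Our treatment of *Known* shortens their best-response argument. Our contribution is the route through Lemma 1(ii)–(iii), the joint analysis of *Coarse* and *Unknown*, and Proposition 3.

One strand of earlier work identifies the externalities of learning in assignment problems. Artemov (2021) shows that too few applicants learn when preferences have a common component, and that disclosing priorities can help. Noda (2022) shows that fully disclosing choice sets under random serial dictatorship can be inefficient, and that obscuring them can improve learning. Maxey (2024) studies search externalities under simultaneous and sequential search. We take the economic mechanism from this literature.

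Another strand studies the design of coarse signals. Pooling favorable with less favorable states until an incentive constraint binds, as in Section 3, is the idea of Kamenica and Gentzkow (2011). Lingenbrink and Iyer (2019) prove that a binary threshold signal is optimal in a queueing problem. Naghizadeh and Wang (2026) compare revealed, hidden, and partly revealed school lotteries. In their model students already know their preferences, and disclosure acts through the choice of a short application list.

## 2 A Continuum Model

### 2.1 Setup

A unit mass of students choose between Schools A and B in increasing order of a priority $s$, which is uniform on $[0,1]$. School B has room for everyone. School A has capacity $Q$, equal to $q^H$ with probability $\alpha\in(0,1)$ and to $q^L$ otherwise. Write $\bar q=\mathbb E[Q]$.

School A is worth 1 to every student. School B is worth $u_B^H>1$ with probability $p\in(0,1)$ and $u_B^L<1$ otherwise, with mean zero. These values are independent across students and independent of priorities and capacity. We assume $0<q^L<q^H<1-p$.

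Before admissions, and without seeing $Q$, each student receives a message about her priority and decides whether to pay $c$ to learn her value of B. School A is *open* to her if a seat remains at her turn. If it is open, she takes it unless she has learned that B is worth $u_B^H$. Otherwise she attends B. The *cutoff* is the priority at which A fills. A student's *admission chance* is the probability, given her message, that A is open to her.

Welfare $W$ is expected total utility net of learning costs. As in the original model, population shares equal the corresponding probabilities, and sets of students of measure zero are ignored. With $\Delta=p(u_B^H-1)$, the cost satisfies

$$\alpha\Delta<c<\Delta. \tag{$\star$}$$

We use the abbreviations

$$\beta=pu_B^H,\qquad R=\frac{Q}{1-p},\qquad \ell=\frac{q^L}{1-p},\qquad h=\frac{q^H}{1-p},\qquad \bar r=\mathbb E[R]=\ell+\alpha(h-\ell).$$

Thus $\beta>\Delta$ and $0<\ell<\bar r<h<1$.

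### 2.2 Treatments

Under *Known*, each student is told $s$. Under a *pool of size $m$*, she is told only whether $s\le m$. *Coarse* is the pool of size $h$, and *Unknown* is the pool of size 1.

In equilibrium, each student's learning decision is optimal given her message and the decisions of the others. Following Artemov and Pan, we select the *maximum-information equilibrium*, the one with the largest mass of learners. The resulting welfare levels under *Known*, *Coarse*, and *Unknown* are $W_k$, $W_c$, and $W_u$.

### 2.3 Preliminaries

**Lemma 1.** *Fix any learning decisions. Let $M$ be the mass of learners, and let $N$ be the expected mass of learners who find A open.*

*(i) A student with admission chance $a$ gains $a\Delta$ from learning, before paying $c$.*

*(ii) The cutoff is at most $R$. It equals $R$ if every student with $s<R$ learns.*

*(iii) Welfare is*

$$W=\bar q+\beta N-cM. \tag{1}$$

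*Proof.* Whether A is open to a student depends only on capacity and on the students ahead of her, so it is independent of her own value of B.

(i) Learning changes her choice only when A is open and B is worth $u_B^H$. This has probability $ap$, and she then gains $u_B^H-1$.

(ii) While A is open, all uninformed students and a fraction $1-p$ of learners take a seat. Seats therefore go at a rate of at least $1-p$, and at exactly that rate where everyone learns. Since $(1-p)R=Q$, the claim follows.

(iii) By (ii), A fills, so its students contribute $\bar q$ in expectation. Students who find A closed attend B regardless of their values and contribute zero. The remaining students are the learners who decline A. Their expected mass is $pN$, and each receives $u_B^H$. Subtracting the cost $cM$ gives (1). ∎

### 2.4 Unknown and Coarse Priorities

**Proposition 1.** *Consider a pool of size $m\in[h,1]$. In the maximum-information equilibrium, exactly the members of the pool learn if $cm\le\Delta\bar r$, and nobody learns otherwise. Welfare is $\bar q+\beta\bar r-cm$ in the first case and $\bar q$ in the second.*

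*Proof.* Since $R\le m$, Lemma 1(ii) shows that students outside the pool never find A open, so they do not learn. It also shows that a member's admission chance is at most $\bar r/m$, with equality if the whole pool learns.

If $cm>\Delta\bar r$, not learning is therefore strictly optimal whatever the others do, and $M=N=0$. If $cm\le\Delta\bar r$, learning by the whole pool is an equilibrium, and no equilibrium has more learners. In it, $M=m$ and $N=\bar r$. In both cases (1) gives the welfare. ∎

### 2.5 Known Priorities

**Proposition 2.** *Under $(\star)$, Known has a unique equilibrium, in which the learners are the students with $s<\ell$. Its welfare is $W_k=\bar q+(\beta-c)\ell>\bar q$.*

*Proof.* Given any learning decisions, let $r$ be the cutoff at low capacity. The admission chance is 1 ahead of $r$ and at most $\alpha$ behind it. By $(\star)$, the decisions form an equilibrium if and only if the learners are exactly the students ahead of $r$. This forces $(1-p)r=q^L$, that is, $r=\ell$. Conversely, if the learners are the students ahead of $\ell$, then $r=\ell$ by Lemma 1(ii).

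Every learner finds A open, so $M=N=\ell$. Now apply (1) and $c<\Delta<\beta$. ∎

### 2.6 Welfare Comparison

**Theorem 1 (Artemov and Pan, 2026).** *Define*

$$\underline c=\min\left\{\frac{(q^H-q^L)\,\alpha pu_B^H}{1-p-q^L},\ \frac{\bar q}{1-p}\Delta\right\},\qquad \overline c=\min\left\{\alpha pu_B^H,\ \frac{\bar q}{q^H}\Delta\right\}.$$

*Then $\underline c<\overline c$ and $\alpha\Delta<\overline c<\Delta$. For every cost satisfying $(\star)$, welfare in the maximum-information equilibria is ordered as follows:*

- *$W_c>W_u>W_k$ if $c<\underline c$;*
- *$W_c>W_k>W_u$ if $\underline c<c<\overline c$;*
- *$W_k>W_c\ge W_u$ if $c>\overline c$.*

*Moreover, $W_c=W_u$ exactly when nobody learns under either treatment. Within $(\star)$, the second and third ranges are always nonempty, whereas the first can be empty.*

*Proof.* Take a pool of size $m\in[h,1]$. By Propositions 1 and 2, its welfare is below $W_k$ if it does not learn. If it learns, which happens when $c\le\Delta\bar r/m$, its welfare minus $W_k$ is

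$$\beta(\bar r-\ell)-c(m-\ell). \tag{2}$$

Hence the pool is strictly better than *Known* when $c<T(m)$ and strictly worse when $c>T(m)$, where

$$T(m)=\min\left\{\frac{\beta(\bar r-\ell)}{m-\ell},\ \frac{\Delta\bar r}{m}\right\}.$$

Substituting $\bar r-\ell=\alpha(h-\ell)$ gives $T(h)=\overline c$ and $T(1)=\underline c$. Both entries of $T$ are strictly decreasing in $m$, so $\underline c<\overline c$.

It remains to compare the two pools. Suppose the *Coarse* pool learns, as it does whenever $c<\overline c$. Then $W_c=\bar q+\beta\bar r-ch$ exceeds both possible values of $W_u$. It exceeds $\bar q+\beta\bar r-c$ because $h<1$, and it exceeds $\bar q$ because $ch\le\Delta\bar r<\beta\bar r$. If the *Coarse* pool does not learn, the larger pool does not either, and $W_c=W_u=\bar q$. This proves the three rankings and the condition for equality.

Finally, $\beta>\Delta$ and $\alpha h<\bar r<h$ give $\alpha\Delta<\overline c<\Delta$, so the last two ranges are nonempty. Since $\underline c\le\Delta\bar r$, the first is empty whenever capacities are small enough that $\bar r\le\alpha$. ∎

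Expression (2) explains the result. Relative to *Known*, every learning pool of size at least $h$ produces the same extra benefit, because all seats already go to informed students. Enlarging the pool adds learning costs and lowers each member's admission chance. Both effects reduce the cost up to which pooling pays.

## 3 Other Disclosure Policies

Because (1) holds for arbitrary learning decisions, it also bounds what other policies can achieve. Here a *policy* sends each student a private message, drawn independently across students from a distribution that depends only on her own priority. Artemov and Pan remark that pooling only some middle-priority types may be optimal in their three-student market. The next result gives the optimal pool in the continuum model.

**Proposition 3.** *Assume $(\star)$, and let $\hat m=(1-\alpha)\ell\Delta/(c-\alpha\Delta)$. The highest welfare over all policies and all their equilibria is attained by Known if $c\ge\alpha\beta$. If $c<\alpha\beta$, it is attained by the pool of size $\min\{h,\hat m\}$ in its maximum-information equilibrium. In particular, Coarse is optimal when $c<\overline c$.*

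*Proof.* Lemma 1(ii) gives $N\le\mathbb E\min\{M,R\}$. By (1), $W\le F(M)$, where

$$F(x)=\bar q+\beta\,\mathbb E\min\{x,R\}-cx.$$

The slopes of $F$ on $[0,\ell]$, $[\ell,h]$, and $[h,1]$ are $\beta-c>0$, $\alpha\beta-c$, and $-c$. If $c\ge\alpha\beta$, the maximum of $F$ is therefore $F(\ell)=W_k$.

Suppose $c<\alpha\beta$, so that $F$ rises up to $h$ and falls afterwards. In equilibrium each learner's gain covers her cost. Summing over learners gives

$$cM\le\Delta N\le\Delta\big[(1-\alpha)\ell+\alpha M\big],$$

and hence $M\le\hat m$. Thus $W\le F(m)$ for $m=\min\{h,\hat m\}$. Note that $m>\ell$, because $c<\Delta$.

Under the pool of size $m$, outsiders have admission chance at most $\alpha$ and never learn. If all members learn, a mass $\ell$ of them find A open at low capacity, and all of them do at high capacity. Then $N=(1-\alpha)\ell+\alpha m$ and $W=F(m)$. Each member gains $\Delta N/m$, which is at least $c$ because $m\le\hat m$. This is therefore the maximum-information equilibrium, and it attains the bound.

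Lastly, $c<\overline c$ implies $c<\alpha\beta$ and $ch<\Delta\bar r$. The second inequality is equivalent to $h<\hat m$, so $m=h$. ∎

## 4 Conclusion

In the two-school continuum model, under $(\star)$ and maximum-information selection, the Artemov–Pan ranking follows from one welfare identity and one bound on the cutoff. The same two facts show that *Coarse* is optimal among private messages about one's own priority for every cost in $(\star)$ below $\overline c$. These conclusions concern equilibrium behavior. They leave untouched Artemov and Pan's laboratory finding that full disclosure performs best when subjects make mistakes.
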